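\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem*{claim}{Claim}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}

\title{Myopic Interventions for Networked Contagions:\\ Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Papachristou, Banerjee and Kleinberg (arXiv:2205.13394) on budgeted interventions in a dynamic Eisenberg--Noe network. It asserts that the optimal value equals the expected hindsight optimum, and that this value can be estimated by solving one linear program per round along sampled paths. We cannot give a simpler proof at full strength, because both assertions fail with two nodes and two rounds. Moreover, estimating the optimal value to inverse-polynomial additive error is NP-hard. We give a short proof of a corrected theorem. If no node ever owes more than a fraction $\gamma$ of its debt inside the network, the round-by-round programs earn at least $(1-\gamma)/2$ of the hindsight optimum on every path. The original conclusions hold, with a specified tie-breaking rule, when the caps on single nodes do not bind, all nodes have the same constant connectivity, and no node's new assets and claims exceed its new liabilities. For discrete interventions with integer data and a known path, one maximum flow achieves the ratio $1-\gamma$.
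\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation.} Cash given to a distressed member of a financial network also helps its creditors, and their creditors in turn. For a single round of clearing, the best use of a divisible budget is found by a linear program. When unpaid debts persist and new shocks arrive, the planner faces a Markov Decision Process (MDP) with a large continuous state space. It is then natural to ask how much is lost by repeating the one-round solution.

\medskip
\noindent\textbf{The Value Function Theorem.} Three quantities are involved: the expected reward $G$ of the \emph{myopic} planner, who maximizes the payments of the current round; the value $V$ of the MDP; and the expected reward $H$ of a planner with \emph{hindsight}, who knows all shocks in advance. Always $G\le V\le H$. The main theorem of Papachristou, Banerjee and Kleinberg \cite[Theorem~1]{PBK} states that $V=H$, and that a Monte Carlo estimate of $G$ is an estimate of $V$.

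\medskip
\noindent\textbf{Our Contributions.} Our aim was a simpler proof of that theorem. \emph{The theorem is false as stated, so the result that we prove in its place is weaker.} We show the following.
\begin{itemize}
\item Each of $V<H$ and $G<V$ occurs with two nodes and two rounds (Theorem~\ref{thm:false}).
\item If $\gamma$ bounds the financial connectivity, then $\frac{1-\gamma}{2}H\le G\le V\le H$, and the Monte Carlo estimate concentrates around $G$. If caps do not bind, connectivities are equal and constant, and every node is a net debtor in each round's shock, then a specified tie-breaking rule gives $G=V=H$ (Theorem~\ref{thm:main}).
\item Approximating $V$ within additive error $1/(100n)$ on $n$ nodes is NP-hard, even for two deterministic rounds (Theorem~\ref{thm:hard}). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no other efficient algorithm can rescue the original guarantee.
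\item The rounding algorithm of \cite[Theorem~2]{PBK} can miss its stated ratio $1-\gamma$. For integer data and a known sample path, a maximum flow attains this ratio. For rational liabilities, attaining it is NP-hard (Theorem~\ref{thm:discrete}).
\end{itemize}
Both approximation guarantees come from one accounting inequality (Lemma~\ref{lem:cut}), applied on a fixed sample path. We use no result of \cite{PBK}. Statements and numbering refer to its arXiv version; we have not examined the proceedings version or the later preprint \cite{PBK24}.

\subsection{Related Work}

\noindent\textbf{Static Clearing and Interventions.} The clearing rule and its linear programming description are due to Eisenberg and Noe \cite{EN}. The idea that a network of connectivity $\gamma$ amplifies by at most $1/(1-\gamma)$ comes from Glasserman and Young \cite{GY}, and it is applied to interventions in \cite{PK,PBK}. It is the only network estimate in Lemma~\ref{lem:cut}. Papachristou and Kleinberg \cite{PK} prove that static all-or-nothing bailouts are NP-hard, using a network of sets and elements. Theorem~\ref{thm:hard} borrows that network. The additional ingredient is that old debt dilutes new debt, which pushes even a fractional planner to choose whole sets.

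\medskip
\noindent\textbf{Clearing over Time.} Apart from \cite{PBK}, the closest work is by Calafiore, Fracastoro and Proskurnikov \cite{CFP23}. They prove that sequential linear programs are optimal in a model with a fixed proportional rule, retained cash and no planner. They also show that sequential optimization can fail without the proportional rule, and observe that the right first payment can depend on future income \cite[Section~4.2]{CFP23}. Our counterexamples show the same effect with proportional payments, where the planner supplies the freedom of choice. In \cite{CFP22} they optimize injections by one linear program over the whole horizon. Leon and Etesami \cite{LE} bound regret in a different model, with quadratic costs and no budget constraint.

\medskip
\noindent\textbf{Myopic Policies and Hindsight.} The inequality $V\le H$ is classical in stochastic programming \cite{Mad}. Splitting time at the last moment when a queue is empty is the standard way to solve Lindley's recursion \cite{Lin}, and we apply it to each node's debt. Our factor of two is the usual charging argument for maximal matchings. Chan and Farias \cite{CF} obtain such a factor for myopic policies in certain stochastic depletion problems. Here a further loss of order $1-\gamma$ is unavoidable (Proposition~\ref{prop:sharp}).

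\section{Setting}

\noindent\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. Inequalities between vectors and the minimum $\wedge$ are coordinate-wise. For $v\ge\zero$ we write $|v|=\one^\top v$.

\subsection{Liabilities and Clearing}

The model is that of \cite{PBK}. In round $t\in[T]$, node $i\in[n]$ receives assets $c_i(t)\ge0$. It incurs an external liability $b_i(t)>0$ and a liability $\ell_{ij}(t)\ge0$ to each other node $j$. Put $\ell_i(t)=\sum_j\ell_{ij}(t)$ and $d_i(t)=b_i(t)+\ell_i(t)$. The planner picks an intervention $z(t)$ from
\[
\Z=\{z\in\mathbb R^n:\ \zero\le z\le L,\ |z|\le B\}.
\]
Node $i$ owes $P_i(t)$ in total, of which $p_{ij}(t)$ is owed to $j$. Let $A(t)$ have entries $a_{ij}(t)=p_{ij}(t)/P_i(t)$. The payments $x(t)$, called $\widetilde P(t)$ in \cite{PBK}, satisfy
\begin{equation}\label{eq:clear}
x(t)=P(t)\wedge\big(A(t)^\top x(t)+c(t)+z(t)\big).
\end{equation}
We start from $P(1)=d(1)$ and $p_{ij}(1)=\ell_{ij}(1)$. All unpaid debt, internal and external, is carried over, as in Equation~(1a) and Figure~2 of \cite{PBK}:
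\begin{equation}\label{eq:carry}
P(t+1)=d(t+1)+P(t)-x(t),\qquad
p_{ij}(t+1)=\ell_{ij}(t+1)+a_{ij}(t)\big(P_i(t)-x_i(t)\big).
\end{equation}

The \emph{connectivity} of $i$ is $\beta_i(t)=\sum_j a_{ij}(t)$. By \eqref{eq:carry}, $\beta_i(t+1)$ is a weighted average of $\beta_i(t)$ and $\ell_i(t+1)/d_i(t+1)$. Hence
\begin{equation}\label{eq:beta}
\beta_i(t)\le\max_{s\le t}\ \ell_i(s)/d_i(s)<1 .
\end{equation}
The right side of \eqref{eq:clear} is therefore a contraction in the $1$-norm, so $x(t)$ is unique and depends continuously on the data. Equations \eqref{eq:beta} and \eqref{eq:clear} give Assumptions~1 and~2 of \cite{PBK}.

Node $i$ is \emph{solvent} in round $t$ if $x_i(t)=P_i(t)$, and \emph{in default} otherwise. From \eqref{eq:carry} and \eqref{eq:clear}, respectively,
\begin{align}
\textstyle\sum_{s\le t}x_i(s)&\le\textstyle\sum_{s\le t}d_i(s), &&\text{with equality if $i$ is solvent in round $t$;}\label{eq:solvent}\\
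x_i(t)&\ge c_i(t)+z_i(t) &&\text{if $i$ is in default in round $t$.}\label{eq:default}
\end{align}

\subsection{Shocks, Policies and Rewards}

The shocks $U(t)=(b(t),c(t),\{\ell_{ij}(t)\})$ form a Markov chain that the planner does not influence (Assumption~3 of \cite{PBK}). Our positive results do not use the Markov property. For a sample path $u$ and a sequence $z\in\Z^T$, the reward is
\[
W_u(z)=\sum_{t\in[T]}|x(t)|.
\]
A \emph{policy} chooses $z(t)$ after seeing $U(1),\dots,U(t)$. The \emph{value} $V$ is the supremum of the expected reward over policies. All our results also hold if policies may use only the round, the current shock and the current liabilities.

Let $\gamma$ be the supremum of $\beta_i(t)$ over nodes, rounds, sample paths and interventions. Let $\Delta=\sup|d(t)|$, which we assume finite, and let $M$ be any upper bound on $\sum_t|d(t)|$, for example $M=T\Delta$. If $b_i(t)\ge\delta_b$ always, then \eqref{eq:beta} gives $1-\gamma\ge\delta_b/\Delta$ for every horizon and budget.

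The value $V(t,s)$ from a later round and state is covered by renumbering the rounds and adding the inherited debt to the first round's liabilities. The bounds $\Delta$ and $M$ must then include that debt.

\section{Myopic Intervention with Continuous Controls}

The hindsight optimum is $H_u=\max_{z\in\Z^T}W_u(z)$, and $H=\E[H_U]$. The myopic policy solves, in each round, the linear program
\begin{equation}\label{eq:lp}
\max\ |x|\qquad\text{s.t.}\qquad \zero\le x\le P(t),\quad x\le A(t)^\top x+c(t)+z,\quad z\in\Z ,
\end{equation}
with ties broken by a fixed measurable function of the current data. Every optimal pair satisfies \eqref{eq:clear}, since a coordinate of $x$ that is below both of its upper bounds could be raised. Let $G_u$ be the resulting reward, and let $G=\E[G_U]$. Algorithm~1 of \cite{PBK} returns the mean $\bar G$ of $G_u$ over $N$ independent sample paths. In this notation the statement under study is as follows.

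\begin{claim}[{\cite[Theorem~1]{PBK}}]
\emph{(1)} $V=H$, and $H_u$ is obtained by solving a sequence of linear programs.
\emph{(2)} With $N=T^2\Delta^2\log(2/\delta)/(2\varepsilon^2)$ samples, $|\bar G-V|\le\varepsilon$ with probability at least $1-\delta$.
\end{claim}

The source writes $H_u$ as a nested maximum, with one maximization for each round.

\subsection{Counterexamples}

\begin{theorem}\label{thm:false}
Both parts of the Claim fail for $n=T=2$, $B=1$ and $L=\one$.
\begin{enumerate}
\item There is an instance without internal liabilities in which $V=7/2$ and $H=4$.
\item There is a deterministic instance in which each program \eqref{eq:lp} has a unique optimum, $\bar G=G=13/4$, and $V=17/4$.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}. In both instances, money is wasted if it goes to a node that will later be able to pay by itself. The failure does not depend on our conventions. If the planner must act before seeing the current shock, then $V$ cannot increase, and the deterministic instance is unaffected. If the nested maximum ranges over all feasible payments instead of those in \eqref{eq:clear}, then $H$ cannot decrease.

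The instances locate two gaps in the argument of \cite{PBK}. Its induction moves the maximum over the current action inside an expectation over \emph{future} shocks, which lets the action depend on them. Also, the inner terms of a nested maximum depend on the outer variables, whereas \eqref{eq:lp} ignores this dependence. Maximal clearing does not close the second gap: it determines the payments once $z(t)$ is chosen, but does not restrict that choice.

\subsection{The Corrected Theorem}

The last part of the theorem uses the following hypothesis.

\begin{condition}\label{cond}
We have $L\ge B\one$, and on every sample path, for all $i$ and $t$,
\[
\ell_i(t)=\gamma\, d_i(t)\qquad\text{and}\qquad w_i(t):=d_i(t)-c_i(t)-\sum_j\ell_{ji}(t)\ge0 .
\]
\end{condition}

\begin{theorem}\label{thm:main}
The following hold.
\begin{enumerate}
\item For every tie-breaking rule and every sample path, $G_u\ge\frac{1-\gamma}{2}H_u$. Consequently
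\[
\frac{1-\gamma}{2}\,H\ \le\ G\ \le\ V\ \le\ H .
\]
\item If $N\ge M^2\log(2/\delta)/(2\varepsilon^2)$, then $|\bar G-G|\le\varepsilon$ with probability at least $1-\delta$.
\item Assume Condition~\ref{cond}. Let $q(t)=P(t)-A(t)^\top P(t)-c(t)$, and choose
\begin{equation}\label{eq:rule}
z(t)=\begin{cases}q(t)&\text{if }|q(t)|\le B,\\ B\,q(t)/|q(t)|&\text{otherwise.}\end{cases}
\end{equation}
This choice is optimal for \eqref{eq:lp} in every round, and gives $G_u=H_u$ on every path. With this tie-breaking rule, $G=V=H$ and both parts of the Claim hold.
\end{enumerate}
\end{theorem}

One could also read the Claim as being about a planner who is \emph{required} to be myopic, with the maxima taken one round at a time. Its first part is then the definition of $G$, and its second is Theorem~\ref{thm:main}(2). That reading makes no assertion about optimal policies.

Part~1 rests on the next lemma. Fix a path $u$. For $z\in\Z^T$ and $\tau\in\{0,\dots,T\}^n$ define
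\[
C(z,\tau)=\sum_{i\in[n]}\Big(\sum_{t\le\tau_i}d_i(t)+\sum_{t>\tau_i}\big(c_i(t)+z_i(t)\big)\Big),\qquad F(z)=\min_\tau C(z,\tau).
\]
Thus $C$ counts the liabilities of node $i$ up to round $\tau_i$, and its outside income afterwards. It does not involve the matrices $A(t)$, which are the source of non-convexity in the model.

\begin{lemma}\label{lem:cut}
For every $z\in\Z^T$ we have $(1-\gamma)W_u(z)\le F(z)\le W_u(z)$.
\end{lemma}

To prove part~1, we take $\tau_i$ to be the last round in which the myopic policy leaves $i$ solvent. For any competing sequence, the liability terms of $C$ then total at most $G_u$, and so do the income terms. Little is lost in this argument.

\begin{proposition}\label{prop:sharp}
For each $a\in(0,1)$, the infimum of $G/V$ over deterministic instances with $\gamma=a$ is at most $\min\{\frac{1+a}{2+a},\,1-a\}$.
\end{proposition}

So the ratio $(1-\gamma)/2$ is tight as $\gamma\to0$, and is within a factor of two of the worst case for every $\gamma\in(0,1)$.

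\subsection{Hardness of Computing the Value}

\begin{theorem}\label{thm:hard}
It is NP-hard to approximate $V$ within additive error $1/(100n)$. This holds for deterministic instances with continuous controls, $T=2$, $L=B\one$, $\gamma\le3/4$ and $\Delta\le4n$.
\end{theorem}

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in the input size, $\Delta$ and $1/\varepsilon$ estimates $V$ within $\varepsilon$ with probability $2/3$ on all instances.

\section{Intervention with Discrete Controls}

Now let $B$ and $L$ be integral, and restrict interventions to $\Z_d=\Z\cap\mathbb Z^n$. Algorithm~2 of \cite{PBK} takes a sample path and replaces each myopic allocation $z_i(t)$ by a binomial variable with $L_i$ trials and the same mean. Theorem~2 of \cite{PBK} asserts that the expected reward is at least $1-\gamma$ times the discrete optimum.

The second instance of Theorem~\ref{thm:false} refutes this too. There $L=\one$ and the myopic allocations are $0/1$ vectors, so rounding leaves them unchanged. The optimal allocations are also integral, and $\gamma=1/8$. The ratio achieved is $13/17<7/8$.

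A different algorithm attains the ratio for integer data. Given the path $u$, build a flow network $\mathcal N$ with a source, a sink, a vertex $r_t$ for each round, and a vertex $(i,t)$ for each node and round. Its arcs are:
\begin{center}
\begin{tabular}{lll}
\hline
Arc & Capacity & Meaning\\
\hline
source $\to r_t$ & $B$ & budget\\
$r_t\to(i,t)$ & $L_i$ & intervention\\
source $\to(i,t)$ & $c_i(t)$ & assets\\
$(i,t)\to(i,t-1)$, for $t\ge2$ & $\infty$ & cash may pay older debt\\
$(i,t)\to$ sink & $d_i(t)$ & liabilities\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:discrete}
Let $B$ and $L$ be integral, and let the sample path $u$ be given.
\begin{enumerate}
\item Suppose all $c_i(t)$ and $d_i(t)$ are integers. Let $z_i(t)$ be the flow on $r_t\to(i,t)$ in an integral maximum flow of $\mathcal N$. Then $z\in\Z_d^T$ and $W_u(z)\ge(1-\gamma)H_u$.
\item With rational liabilities, maximizing $W_u$ over $\Z_d^T$ is NP-hard even when $\gamma=0$.
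\end{enumerate}
\end{theorem}

Part~1 is deterministic, never exceeds the budget, and compares with the fractional optimum, which is at least the discrete one. It does use knowledge of the whole path. This cannot be avoided, since the first instance of Theorem~\ref{thm:false} has integer data, $\gamma=0$ and $V<H$. Part~2 shows that, without integrality, attaining $1-\gamma$ times the discrete optimum within the budget is NP-hard.

\section{Conclusion}

Round-by-round optimization does not solve the dynamic intervention problem in general. It earns at least $(1-\gamma)/2$ of the hindsight optimum on every path, and with rule \eqref{eq:rule} it is exactly optimal under Condition~\ref{cond}. We leave open the exact worst-case ratio for fixed $\gamma>0$, and whether another efficient policy can do better without seeing the future.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:false}}\label{sec:examples}

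\noindent\emph{Part 1.} Let $b(1)=b(2)=(1,1)$ and $c(1)=\zero$, with no internal liabilities. In round~2 a uniformly random node $J$ has assets $2$, and the other node $K$ has none.

Over the two rounds, $J$ pays its whole debt of $2$, whatever the planner does. Node $K$ owes at least $1$ in each round, so it pays exactly what it is given. The reward is therefore
\[
2+z_K(1)+z_K(2).
\]
With hindsight both terms can equal $1$, so $H=4$. A policy chooses $z(1)$ independently of $K$, so $\E[z_K(1)]\le1/2$. Spending the whole first budget and then giving $1$ to $K$ attains this bound. Hence $V=7/2$.

\medskip
\noindent\emph{Part 2.} For later use, allow any $T\ge2$ and $a\in(0,1)$. In every round let $\ell_{12}=a$, $\ell_{21}=0$ and $b=(1-a,2)$. Let $c(t)=\zero$ for $t<T$, and $c(T)=(T,0)$. Then $d(t)=(1,2)$ and $a_{12}(t)=a=\gamma$ throughout.

Node~1 pays $z_1(t)$ in each round $t<T$ and clears its debt in round $T$, so it pays $T$ in total. Through round $t$, node~2 receives at most $at+t\le2t$, so it always pays out everything it receives. Thus
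\[
W_u(z)=(1+a)T+\sum_t z_2(t),\qquad\text{and}\qquad V=(2+a)T .
\]
The reward of a round $t<T$ is $(1+a)z_1(t)+z_2(t)$, which is maximized only by $z(t)=(1,0)$. In round $T$ node~1 needs no help, and the only maximizer is $(0,1)$. Hence $G=(1+a)T+1$. For $T=2$ and $a=1/8$ we get $G=13/4$ and $V=17/4$. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

Fix any $\tau$. Bound the payments of node $i$ through round $\tau_i$ by \eqref{eq:solvent}, and its later payments by \eqref{eq:clear}. This gives
\[
W_u(z)\le C(z,\tau)+\sum_t|A(t)^\top x(t)|
=C(z,\tau)+\sum_{t,j}\beta_j(t)x_j(t)\le C(z,\tau)+\gamma W_u(z),
\]
which is the first inequality. For the second, let $\tau_i$ be the last round in which $i$ is solvent, or $0$ if there is none. Then \eqref{eq:solvent} and \eqref{eq:default} give $W_u(z)\ge C(z,\tau)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\emph{Part 1.} Fix $u$. Let $x(t),z(t)$ be the myopic payments and interventions, and let $z^*$ attain $H_u$. We first show that if $D$ is any set of nodes in default in round $t$ of the myopic run, then
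\begin{equation}\label{eq:round}
\sum_{i\in D}\big(c_i(t)+z^*_i(t)\big)\le|x(t)| .
\end{equation}
Drop $t$ from the notation and put $y=z\wedge x$. The pair $(x,y)$ is feasible for \eqref{eq:lp}, because in each coordinate $y_i=z_i$ or $y_i=x_i$. We have $x_i\ge c_i+y_i$ on $D$ by \eqref{eq:default}, and $x_i\ge y_i$ elsewhere. So $|x|\ge\sum_{i\in D}c_i+|y|$.

If \eqref{eq:round} failed, we would have $|y|<\sum_{i\in D}z_i^*\le B$, and hence $y_j<z_j^*\le L_j$ for some $j\in D$. Since also $x_j<P_j$, raising $x_j$ and $y_j$ by the same small amount would keep the pair feasible and increase $|x|$. This contradicts optimality and proves \eqref{eq:round}.

Now let $\tau_i$ be the last round in which $i$ is solvent in the myopic run, or $0$ if there is none. By Lemma~\ref{lem:cut},
\[
(1-\gamma)H_u\le C(z^*,\tau)
=\sum_i\sum_{t\le\tau_i}d_i(t)+\sum_t\sum_{i:\,\tau_i<t}\big(c_i(t)+z_i^*(t)\big)\le G_u+G_u .
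\]
The first double sum is bounded by the equality case of \eqref{eq:solvent}, and the second by \eqref{eq:round}. Finally, $G\le V$ because the myopic rule is a policy, and $V\le H$ because no policy earns more than $H_u$ on the path $u$.

\medskip
\noindent\emph{Part 2.} By \eqref{eq:solvent}, $0\le G_u\le M$. Hoeffding's inequality \cite{Hoe} states that the mean of $N$ i.i.d.\ variables in $[0,M]$ differs from its expectation by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2/M^2}$. This is at most $\delta$.

\medskip
\noindent\emph{Part 3.} Here $\beta_i(t)=\gamma<1$ under all interventions. We have $q(1)=w(1)\ge\zero$. Suppose that $q(t)\ge\zero$. Then \eqref{eq:rule} gives $z(t)\in\Z$ and $z(t)\le q(t)$. In round $t$, therefore,
\[
A^\top x+c+z\le A^\top P+c+q=P ,
\]
and \eqref{eq:clear} becomes $x=A^\top x+c+z$. By \eqref{eq:carry},
\[
q(t+1)=w(t+1)+\big(I-A(t)^\top\big)\big(P(t)-x(t)\big)=w(t+1)+q(t)-z(t)\ge\zero .
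\]
By induction these facts hold in every round.

There are two kinds of rounds. If $z(s)=q(s)$, then $x(s)=P(s)$ solves \eqref{eq:clear}, so all debt is cleared. Otherwise $|z(s)|=B$, and summing coordinates gives $(1-\gamma)|x(s)|=|c(s)|+B$. Fix $t$, and let $\sigma\le t$ be the last round of the first kind, or $0$ if there is none. Then
\[
\sum_{s\le t}|x(s)|=\sum_{s\le\sigma}|d(s)|+\sum_{\sigma<s\le t}\frac{|c(s)|+B}{1-\gamma}.
\]
No sequence of interventions earns more in the first $t$ rounds, because \eqref{eq:solvent} and $(1-\gamma)|x(s)|\le|c(s)|+B$ always hold. In particular, changing only $z(t)$ cannot raise $|x(t)|$, so the rule is optimal for \eqref{eq:lp}. Taking $t=T$ gives $G_u=H_u$. The Claim now follows from parts~1 and~2 with $M=T\Delta$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

The deterministic instances of Appendix~\ref{sec:examples} have $G/V\to(1+a)/(2+a)$ as $T\to\infty$.

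For the other bound, let $m=1/(1-a)$, $n=3$, $T=2$, $B=1$ and $L=(1,0,0)$. Each node owes a fraction $a$ of its new liabilities along the edges $1\to2$, $2\to3$, $3\to2$, and owes the rest externally. For $\eta>0$ set
\[
d(1)=(1,\eta,\eta),\quad c(1)=\zero,\qquad d(2)=(\eta,m,m),\quad c(2)=(1,0,0).
\]
The myopic policy clears node~1 in round~1, and earns at most $1+2\eta$ in that round. In round~2 it has $x_1\le\eta$ and $x_2+x_3\le a|x|$, so $|x|\le m\eta$. Thus $G\le1+(m+2)\eta$.

A planner who never intervenes gets $x(1)=\zero$ and $x(2)=\big(1,\frac{a}{1-a^2},\frac{a^2}{1-a^2}\big)$, for a reward of $m$. So $G/V\le(1+(m+2)\eta)/m$, which tends to $1-a$ as $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from Exact Cover by 3-Sets, which is NP-complete \cite{GJ}: given a family of $3$-element subsets of a set of $3k$ elements, decide whether $k$ of them cover it.

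Create a node for each set $S$ and each element $e$. Let $B=k$ and $L=k\one$. In round~1 every node has external liability $1$, and there are no internal liabilities; elements have assets $1$ and sets have none. In round~2 there are no assets, $b_S=1$, $b_e=1/4$, and the only internal liabilities are $\ell_{Se}=1$ for $e\in S$. Thus $\gamma\le3/4$ and $\Delta\le4n$.

In round~1 the elements pay $3k$ in total. Set $S$ pays $y_S=\min\{1,z_S(1)\}$, where $\sum_Sy_S\le k$. So the first reward is at most $4k$. In round~2, $P_e=1/4$ and $a_{Se}=1/(5-y_S)$ for $e\in S$. Writing $x=x(2)$ and $z=z(2)$, we have
\begin{equation}\label{eq:gadget}
x_S\le z_S,\qquad x_e\le\frac14,\qquad x_e\le z_e+\sum_{S\ni e}\frac{z_S}{5-y_S}.
\end{equation}

\noindent\emph{If a cover exists,} give $1$ to each of its $k$ sets in both rounds. The two rewards are $4k$ and $k+3k/4$, so $V\ge23k/4$.

\medskip
\noindent\emph{If no cover exists,} take any interventions, and call $S$ \emph{heavy} if $y_S>k/(k+1)$. There are at most $k$ heavy sets, so some element $e_0$ lies in none of them. Let $h$ be the amount spent in round~2 on nodes other than heavy sets. We bound $|x|$ in two ways.

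First, \eqref{eq:gadget} gives $x_{e_0}\le h$, so
\[
|x|\le k+\frac{3k-1}{4}+h=\frac{7k}{4}-\frac14+h .
\]
Second, \eqref{eq:gadget} gives $|x|\le\sum_e z_e+\sum_S z_S\big(1+\frac{3}{5-y_S}\big)$. Every coefficient is at most $7/4$. For nodes other than heavy sets it is at most
\[
1+\frac{3(k+1)}{4k+5}=\frac74-\frac{3}{16k+20}\le\frac74-\frac1{12k}.
\]
Hence $|x|\le\frac{7k}{4}-\frac{h}{12k}$.

Use the first bound if $h\le1/8$ and the second otherwise. In either case $|x|\le\frac{7k}4-\frac1{96k}$, so $V\le\frac{23k}{4}-\frac1{96k}$. Since $n\ge3k$, an estimate of $V$ within $1/(100n)$ decides whether a cover exists. \qed

\subsection{Proof of Theorem~\ref{thm:discrete}}

\noindent\emph{Part 1.} We use two facts from \cite{FF}: the maximum value of a flow equals the minimum capacity of a cut, and integer capacities admit an integral maximum flow. Let $\varphi$ be the maximum flow value of $\mathcal N$. The capacities at the vertices $r_t$ ensure that $z\in\Z_d^T$.

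For $z'\in\Z^T$, form $\mathcal N(z')$ by deleting the vertices $r_t$ and giving the arc from the source to $(i,t)$ capacity $c_i(t)+z'_i(t)$. A cut of $\mathcal N(z')$ is finite exactly when its source side consists of the source and $\{(i,t):t\le\tau_i\}$ for some $\tau$. Its capacity is then $C(z',\tau)$. So the maximum flow value of $\mathcal N(z')$ is $F(z')$.

Any flow in $\mathcal N(z')$ gives a flow of equal value in $\mathcal N$: on the arc from the source to $(i,t)$, reroute the amount above $c_i(t)$ through $r_t$. Thus $\varphi\ge F(z')$ for all $z'$. Conversely, the chosen maximum flow of $\mathcal N$ gives a flow of equal value in $\mathcal N(z)$, so $F(z)\ge\varphi$. If $z^*$ attains $H_u$, Lemma~\ref{lem:cut} yields
\[
W_u(z)\ge F(z)\ge\varphi\ge F(z^*)\ge(1-\gamma)H_u .
\]

\noindent\emph{Part 2.} We reduce from Set Cover, which is NP-complete \cite{GJ}: given $S_1,\dots,S_m\subseteq[T]$ and $k\le m$, decide whether at most $k$ of the sets cover $[T]$.

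Use nodes $0,\dots,m$, with no assets and no internal liabilities. Let $B=m+1$, $L=B\one$ and $\eta=1/(4m)$. Specify the cumulative liabilities $D_i(t)=\sum_{s\le t}b_i(s)$, for $t\ge1$, by
\[
D_0(t)=t+m-1,\qquad
D_i(t)=\begin{cases}t-\eta&t\in S_i\\ t-1/2&t\notin S_i\end{cases}\quad(i\ge1).
\]
All $b_i(t)$ are positive. Since $\gamma=0$, Lemma~\ref{lem:cut} gives $W_u=F$. This is non-decreasing in $z$, so we may assume that every budget is spent in full. With $Z_i(t)=\sum_{s\le t}z_i(s)$ we then have
\[
W_u(z)=BT-\sum_i\theta_i,\qquad \theta_i=\max_{0\le t\le T}\big(Z_i(t)-D_i(t)\big)\ge0 .
\]
We show that $\sum_i\theta_i\le k\eta$ is achievable exactly when a cover of size at most $k$ exists.

Given such a cover, choose for each $t$ a member $S_{i(t)}$ that contains $t$. For $t\ge1$ put $Z_0(t)=t+m-1$, $Z_{i(t)}(t)=t$, and $Z_i(t)=t-1$ for all other $i$. These sequences are integral and non-decreasing, and they sum to $Bt$, so they define a feasible $z$. It has $\theta_i\le\eta$ for members of the cover, and $\theta_i=0$ for all other nodes.

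Conversely, suppose that $\sum_i\theta_i\le k\eta\le1/4$, and fix $t\in[T]$. Integrality gives $Z_0(t)\le t+m-1$. Hence $\sum_{i\ge1}Z_i(t)\ge m(t-1)+1$, and some $i\ge1$ has $Z_i(t)\ge t$. For this node, $t-D_i(t)\le\theta_i\le1/4$, which forces $t\in S_i$ and $\theta_i\ge\eta$. So the sets with $\theta_i\ge\eta$ cover $[T]$, and there are at most $k$ of them. \qed

\end{document}
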